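# How many constant-coefficient solves remove the contrast from two-sided parallel-in-time preconditioning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Ng and Zhi gave a two-sided parallel-in-time (PinT) preconditioner for the all-at-once system of a non-local evolutionary equation. The preconditioned matrix has condition number at most the contrast $\kappa$ of the diffusion coefficient. For continuous positive coefficients, we determine how far this bound can be lowered by $m$ extra constant-coefficient solves, any number of continuous diagonal scalings, and a coarse correction on a grid-independent number of sine modes. Let $\Phi(t)=(t^{1/2}+t^{-1/2})/2$, and let $\Phi^m$ be its $m$-th iterate. For every such coefficient, no scheme of this class has a condition number below $\Phi^m(\sqrt\kappa)$ uniformly in the grid. Conversely, a product-form scheme comes arbitrarily close to the bound $\sqrt{\Phi^m(\kappa)}$ on all grids, with a number of coarse modes that depends on the coefficient. The two bounds agree for $m=0$ and differ by at most one solve in general. Hence, within this class, $\log_2\ln\kappa+O(1)$ solves are necessary and sufficient for a contrast-independent condition number, whereas sums of scaled solves need $\Omega(\ln\kappa)$ terms.

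## 1 Introduction

We study the problem

$$
\frac1{\Gamma(1-\alpha)}\int_0^t\frac{\partial_su(x,s)}{(t-s)^{\alpha}}\,ds=\nabla\cdot(a(x)\nabla u)+f(x,t),\qquad x\in\Omega,\quad 0<t\le t_*,
$$

with given initial data and zero Dirichlet data. Here $0<\alpha<1$ and $\Omega\subset\mathbb R^d$ is an open box. Except in Theorem 11, the coefficient $a$ is continuous, positive and non-constant on $\overline\Omega$. Put

$$
\check a=\min a,\qquad \hat a=\max a,\qquad \kappa=\hat a/\check a,\qquad \beta=\sqrt{\check a\hat a}.
$$

Take a uniform spatial grid with $J$ interior nodes and largest step $h$. Let $L_a$ be the central difference matrix of $-\nabla\cdot(a\nabla)$, with $a$ sampled at edge midpoints, and let $L=L_1$. The L1 scheme with step $\tau=t_*/N$ gives the all-at-once matrix

$$
A=L_a\otimes I_N+I_J\otimes T .
$$

The matrix $T$ is lower triangular Toeplitz with diagonal $t_0=\tau^{-\alpha}/\Gamma(2-\alpha)$, and $T+T^{\rm T}\succ O$ [1, Lemma 3]. We omit identity Kronecker factors from now on.

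Lin, Ng and Zhi [1] take $P_r=(\beta L)^{1/2}$ and $P_l=(T+\beta L)P_r^{-1}$, and prove

$$
\sup_{N,J}\kappa_2(P_l^{-1}AP_r^{-1})\le\kappa. \tag{1.1}
$$

Both factors are inverted in a PinT manner by sine transforms and triangular Toeplitz products. The treatment of large $\kappa$ is one of their open problems. Later work covers other equations and time discretizations [2, 3], a single-sided variant [4], and the spectral distribution under averaged-coefficient preconditioning [5].

Several remedies for large contrast are known in related settings. For elliptic problems with smooth coefficients, one can combine a diagonal scaling with a fast Poisson solver [6, 7]. In an evolutionary equation, however, dividing by $a$ only moves the contrast into the temporal term. The Eyre–Milton iteration [8] uses on the order of $\sqrt\kappa$ constant-coefficient solves. The approximate inverses of Ng and Pan [9] and Pan et al. [10] add up several scaled constant-coefficient solves. Moussa [11] found the optimal accuracy of the corresponding scalar approximations, which are sums of products approximating $1/(z+s)$.

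We ask for the best condition number obtainable with a given number of solves when the solves may be *composed* as well as added. Let $c_m(a)$ be the infimum of $\sup_{N,J}\kappa_2$ over the schemes with $m$ extra solves defined in Section 2. Set

$$
\Phi(t)=\tfrac12\big(t^{1/2}+t^{-1/2}\big),\qquad V_m=\Phi^m(\sqrt\kappa),\qquad U_m=\sqrt{\Phi^m(\kappa)} .
$$

Our main result is that, for every coefficient as above,

$$
V_m\le c_m(a)\le U_m,\qquad U_{m+1}<V_m. \tag{1.2}
$$

Thus one additional solve takes our construction past every scheme of the class. For $\kappa=10^6$, the formulas give the following values.

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| lower bound $V_m$ | 1000 | 15.83 | 2.115 | 1.071 | 1.0006 |
| upper bound $U_m$ | 1000 | 22.36 | 3.347 | 1.350 | 1.022 |

The scalar recursion behind the construction is Landen's transformation. It underlies Wachspress's optimal ADI parameters [12]. Related doubling devices occur in solvers for matrix equations [13, 14] and in the composition of Zolotarev functions [15]. The scalar part of the lower bound is essentially a case of Moussa's theorem, for which we give a short direct proof. To our knowledge, the product-form preconditioner, its grid-uniform analysis for non-commuting factors, and the trade-off (1.2) are new.

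Section 2 defines the schemes and proves the upper bound. Section 3 proves the lower bounds. Section 4 describes the implementation, and Section 5 discusses limitations and open questions.

## 2 A Product-Form Two-Sided Preconditioning and Its Condition Number

Denote

$$
Z=L^{-1}\otimes T,\qquad K=L^{-1/2}L_aL^{-1/2},\qquad C=(Z+\beta I)^{-1}.
$$

Then $Z+Z^{\rm T}\succeq O$ and $\check aI\preceq K\preceq\hat aI$. The preconditioned matrix of [1] is

$$
M:=P_l^{-1}AP_r^{-1}=C(Z+K)=I+C(K-\beta I). \tag{2.1}
$$

Let $\mathcal R$ be the set of real rational functions that are bounded on $\operatorname{Re}z\ge0$. Von Neumann's inequality [16], applied to the contraction $(Z-\beta I)C$, gives

$$
\|g(Z)\|\le\sup_{\operatorname{Re}z\ge0}|g(z)|,\qquad g\in\mathcal R. \tag{2.2}
$$

All norms are 2-norms. A *solve* is a product with $g(Z)$ for some $g\in\mathcal R$. After precomputation, it costs the same as a product with $P_l^{-1}$; see Section 4. A *scaling* is a product with $D_\varphi$, the diagonal matrix of nodal values of a real function $\varphi\in C(\overline\Omega)$. A *chain of length $k$* is a matrix $B$ whose action is computed by

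$$
v_0=v,\qquad v_j=g_j(Z)\sum_{i<j}D_{\varphi_{ji}}v_i\quad(1\le j\le k),\qquad Bv=\sum_{i\le k}D_{\varphi_i}v_i. \tag{2.3}
$$

Each solve may thus use all earlier results. Let $\Pi_\Lambda$ be the orthogonal projector onto the eigenvectors of $L$ with eigenvalue below $\Lambda$.

**Definition.** A *scheme with $m$ extra solves* is a pair

$$
\tilde P_l^{-1}=\big(B_l\,g_0(Z)+H\Pi_\Lambda\big)P_l^{-1},\qquad \tilde P_r^{-1}=P_r^{-1}B_r. \tag{2.4}
$$

Here $B_l$ and $B_r$ are chains of total length $m$, and $g_0\in\mathcal R$. The coarse correction $H$ is any matrix whose norm is bounded independently of the grid. The functions and the cutoff $\Lambda$ may be tailored to $a$, but they do not depend on $N$ or $J$.

The *symbol* $F(x,z)$ of the scheme is obtained from $B_lg_0(Z)MB_r$ by replacing $D_\varphi$, $Z$, $K$ with $\varphi(x)$, $z$, $a(x)$. We exclude the degenerate case $F\equiv0$.

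The factor $g_0(Z)$ is not counted because it merges with $P_l^{-1}$.

We first record some properties of the numbers $U_m$ and $V_m$.

**Proposition 1.** For every $m\ge0$,

$$
\tfrac14\kappa^{2^{-m-1}}\le V_m\le\kappa^{2^{-m-1}},\qquad U_m\le\kappa^{2^{-m-1}},\qquad U_{m+1}\le\sqrt{V_m}<V_m .
$$

**Proof.** The map $\Phi$ is increasing and sends $(1,\infty)$ into itself. It satisfies $\Phi(t)\le\sqrt t$ and $4\Phi(t)\ge\sqrt{4t}$. Iterating these inequalities gives the first two claims. Finally, $U_{m+1}^2=\Phi^m(\Phi(\kappa))\le\Phi^m(\sqrt\kappa)$. ∎

Put $\rho_j=(U_j-1)/(U_j+1)$, and define

$$
r_0(z)=\frac{z-\beta}{z+\beta},\qquad r_{j+1}=\frac{r_j^2-\rho_{j+1}}{1-\rho_{j+1}r_j^2},\qquad q=\prod_{j=0}^{m-1}\frac{\sqrt{1-\rho_{j+1}^2}}{1-\rho_{j+1}r_j^2}. \tag{2.5}
$$

**Lemma 1.** The functions $r_j$ and $q$ belong to $\mathcal R$. Moreover, $|r_j(z)|\le1$ for $\operatorname{Re}z\ge0$, $|r_j(s)|\le\rho_j$ for $s\in[\check a,\hat a]$, and

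$$
\frac{2\beta q(s)}{s+\beta}\Big[\prod_{j=0}^{m-1}\big(1+r_j(s)r_j(z)\big)\Big]q(z)\,\frac{z+s}{z+\beta}=1-r_m(s)r_m(z). \tag{2.6}
$$

**Proof.** Both bounds hold for $j=0$. Write $\rho=\rho_{j+1}$. The relation $U_{j+1}^2=(U_j+U_j^{-1})/2$ is equivalent to $\rho_j^2=2\rho/(1+\rho^2)$. Hence $w\mapsto(w-\rho)/(1-\rho w)$ maps $[0,\rho_j^2]$ onto $[-\rho,\rho]$. This map also preserves the closed unit disc. The bounds follow by induction, and they imply $r_j,q\in\mathcal R$.

Direct calculation gives

$$
1-r_0(s)r_0(z)=\frac{2\beta(z+s)}{(s+\beta)(z+\beta)} .
$$

With $x=r_j(s)$ and $y=r_j(z)$, it also gives

$$
1-r_{j+1}(s)r_{j+1}(z)=\frac{(1-\rho^2)(1+xy)}{(1-\rho x^2)(1-\rho y^2)}\,(1-xy).
$$

Combining these identities for $j<m$ proves (2.6). ∎

Identity (2.6) suggests the following approximate inverse of $M$:

$$
B_m=D_{2\beta q(a)/(a+\beta)}\big(I+D_{r_{m-1}(a)}r_{m-1}(Z)\big)\cdots\big(I+D_{r_0(a)}r_0(Z)\big)\,q(Z).
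$$

Scalings and solves do not commute, so we use $B_m$ only at high spatial frequencies. Fix a continuous function $\psi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Put $\Psi=\psi(L/\Lambda)$.

Let $M_c$ and $K_c$ be the compressions of $M$ and $K$ to the range of $\Pi_\Lambda$. On that range, $M_c=C(Z+K_c)$, and the symmetric part of $Z+K_c$ is at least $\check aI$. Therefore

$$
M_c^{-1}=I+(Z+K_c)^{-1}(\beta I-K_c),\qquad \|M_c^{-1}\|\le1+\kappa. \tag{2.7}
$$

Extend $M_c^{-1}$ by zero on the orthogonal complement. Our preconditioners are

$$
\tilde P_l^{-1}=\big[B_m\Psi^2+M_c^{-1}(I-\Psi^2)\big]P_l^{-1},\qquad \tilde P_r=P_r. \tag{2.8}
$$

Since $I-\Psi^2=(I-\Psi^2)\Pi_\Lambda$, this is a scheme with $m$ extra solves. It has $g_0=q$ and $H=(M_c^{-1}-B_m)(I-\Psi^2)$.

Three lemmas control the failure of commutativity. In the rest of this section, "$\to0$" means convergence in norm as $\Lambda\to\infty$, **uniformly** over all spatial grids, all $N$, and all real $T$ with $T+T^{\rm T}\succeq O$. We write $[X,Y]=XY-YX$.

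Let $G$ be the matrix of difference quotients from nodes to edges. Let $\tilde D_\varphi$ be the diagonal matrix of edge-midpoint values of $\varphi$. Then $L_\varphi=G^{\rm T}\tilde D_\varphi G$ and $\|Gv\|=\|L^{1/2}v\|$.

For Lipschitz $\varphi$, put $E=\tilde D_\varphi G-GD_\varphi$. Its entries have modulus at most $\operatorname{Lip}(\varphi)/2$. It has at most two nonzero entries per row and $2d$ per column, so $\|E\|\le\sqrt d\operatorname{Lip}(\varphi)$. By the definition of $E$ and the symmetry of $L_\varphi$,

$$
L_\varphi=LD_\varphi+G^{\rm T}E,\qquad [L,D_\varphi]=E^{\rm T}G-G^{\rm T}E. \tag{2.9}
$$

The next lemma is a norm version of the familiar principle that the Laplacian-preconditioned operator resembles multiplication by $a$; compare [17].

**Lemma 2.** $(K-D_a)(I-\Pi_\Lambda)\to0$.

**Proof.** The matrix $K-D_a$ is linear in $a$ and has norm at most $2\max|a|$. By uniform approximation, we may assume that $a$ is Lipschitz. Let $R_s=(L+s^2I)^{-1}$. From (2.9) and $L^{-1/2}=\frac2\pi\int_0^\infty R_s\,ds$, we obtain

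$$
K-D_a=L^{-1/2}G^{\rm T}EL^{-1/2}+\frac2\pi\int_0^\infty L^{1/2}R_s\,(E^{\rm T}G-G^{\rm T}E)\,R_s\,ds .
$$

Write $\Pi'=I-\Pi_\Lambda$. Let $\lambda_*>0$ be a grid-independent lower bound for the eigenvalues of $L$. Then

$$
\|L^{1/2}R_s\|\le(\lambda_*+s^2)^{-1/2},\qquad \|GR_s\Pi'\|\le(\Lambda+s^2)^{-1/2},
$$

$$
\|L^{1/2}R_sG^{\rm T}\|\le1,\qquad \|R_s\Pi'\|\le(\Lambda+s^2)^{-1}.
$$

We integrate these bounds, using the Cauchy–Schwarz inequality for the first product, and obtain

$$
\|(K-D_a)\Pi'\|\le\|E\|\big(2\Lambda^{-1/2}+(\lambda_*\Lambda)^{-1/4}\big).\qquad∎
$$

Let $\mathfrak A$ be the algebra of finite sums of products of $K$, scalings and solves. Its elements are families of matrices, indexed by the grid and by $T$. By (2.2), each family is uniformly bounded.

**Lemma 3.** $[X,\Psi]\to0$ for every $X\in\mathfrak A$.

**Proof.** By the product rule for commutators, it suffices to treat the generators. Solves commute with $\Psi$.

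Let $S=(I+L/\Lambda)^{-1}$, so that $\|GS\|\le\sqrt\Lambda/2$. For Lipschitz $\varphi$, (2.9) gives

$$
\|[D_\varphi,S]\|=\Lambda^{-1}\|S(E^{\rm T}G-G^{\rm T}E)S\|\le\|E\|\Lambda^{-1/2}.
$$

The matrix $\Psi$ is obtained by applying to $S$ a continuous function on $[0,1]$ that does not depend on $\Lambda$. Approximating this function by polynomials gives $[D_\varphi,\Psi]\to0$. Uniform approximation extends this to continuous $\varphi$.

Finally, Lemma 2 with cutoff $\Lambda/2$ gives $(K-D_a)\Psi\to0$. The same holds for the transpose, so $[K,\Psi]\to0$. ∎

Call $X\in\mathfrak A$ *negligible* if $X\Psi^2\to0$. By Lemma 3, this is equivalent to $\Psi X\Psi\to0$, and the negligible elements form a two-sided ideal of $\mathfrak A$. An element of $\mathfrak A$ that is a uniform limit of negligible elements is negligible. By Lemma 2, $K-D_a$ is negligible.

**Lemma 4.** For $\varphi\in C(\overline\Omega)$ and $g\in\mathcal R$, the commutator $[D_\varphi,g(Z)]$ is negligible.

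**Proof.** We may assume that $\varphi$ is Lipschitz. Put $R=(T+\beta L)^{-1}$. Then $\beta C=I-TR$, and $\|TR\|=\|ZC\|\le1$ by (2.2). The matrix $T$ commutes with $R$ and with all spatial matrices. Hence (2.9) gives

$$
[D_\varphi,C]=-TR\,[L,D_\varphi]\,R=(RG^{\rm T})E(TR)-(TR)E^{\rm T}(GR).
$$

For $\lambda>0$ we have $\|(T+\beta\lambda I)^{-1}\|\le(\beta\lambda)^{-1}$. Thus $\|GR\Psi\|$ and $\|\Psi RG^{\rm T}\|$ are at most $\beta^{-1}(\Lambda/2)^{-1/2}$. It follows that $\Psi[D_\varphi,C]\Psi\to0$.

The claim now holds when $g$ is a polynomial in $r_0(z)=1-2\beta/(z+\beta)$. For general $g\in\mathcal R$, the function $g\circ r_0^{-1}$ is analytic near the closed unit disc. Its Taylor polynomials converge uniformly on that disc, and (2.2) finishes the proof. ∎

**Theorem 5.** Let $a$ be continuous and positive on $\overline\Omega$, and let $m\ge0$ and $\eta>0$. There is a cutoff $\Lambda$, independent of $\alpha$, $t_*$, $N$ and $J$, for which the scheme (2.8) satisfies

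$$
\sup_{N,J}\|I-\tilde P_l^{-1}A\tilde P_r^{-1}\|\le\rho_m+\eta,\qquad \sup_{N,J}\kappa_2(\tilde P_l^{-1}A\tilde P_r^{-1})\le U_m+\eta .
$$

**Proof.** Let $W=D_{r_m(a)}r_m(Z)$. By Lemma 1 and (2.2), $\|W\|\le\rho_m$. We first show that

$$
X:=B_mM-I+W
$$

is negligible. In the last expression of (2.1), replace $K$ by $D_a$. Then expand $X$ and move every scaling to the left of every solve. By Lemmas 2 and 4, these steps change $X$ by a negligible element.

The result is a finite sum $\sum_iD_{\varphi_i(a)}g_i(Z)$. By regrouping, we may take the functions $g_i$ to be linearly independent. Identity (2.6) says that $\sum_i\varphi_i(s)g_i(z)=0$ for $s\in[\check a,\hat a]$ and $\operatorname{Re}z\ge0$. Hence every $\varphi_i$ vanishes on $[\check a,\hat a]$, and the sum is zero.

Next let $Y=\Psi^2M-M\Psi^2$. By Lemma 3, $Y\to0$. The range of $I-\Psi^2$ lies in that of $\Pi_\Lambda$, so

$$
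(I-\Psi^2)M=\Pi_\Lambda\big(M(I-\Psi^2)-Y\big)=M_c(I-\Psi^2)-\Pi_\Lambda Y .
$$

Consequently,

$$
\begin{aligned}
\tilde P_l^{-1}A\tilde P_r^{-1}&=B_mM\Psi^2+(I-\Psi^2)+(B_m-M_c^{-1})Y\\
&=I-W\Psi^2+X\Psi^2+(B_m-M_c^{-1})Y .
\end{aligned}
$$

The last two terms tend to zero, by the first step and (2.7). Given $0<\varepsilon<1-\rho_m$, a sufficiently large $\Lambda$ therefore puts the preconditioned matrix within $\rho_m+\varepsilon$ of $I$. Its condition number is then at most $(1+\rho_m+\varepsilon)/(1-\rho_m-\varepsilon)$, which tends to $U_m$ as $\varepsilon\to0$. ∎

**Corollary 6.** Suppose also that $\kappa\ge e$. Take $m=\lceil\log_2\ln\kappa\rceil$ and $\Lambda$ sufficiently large. Then, on every grid, each step of Richardson iteration or of GMRES for the preconditioned system reduces the residual by a factor of at least $4$.

**Proof.** By Proposition 1, $U_m\le\sqrt e$, so $\rho_m\le\tanh\frac14<\frac14$. Apply the first bound of Theorem 5. A GMRES step does at least as well as a Richardson step from the same iterate. ∎

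## 3 Lower Bounds for the Condition Number

We first show that the extreme singular values detect the symbol. Call a sequence of grids *resolving* if $N\to\infty$ and $h^2/\tau^\alpha\to0$, with $t_*$ fixed. For example, $h$ may be proportional to $\tau$.

**Lemma 7.** Along every resolving sequence, every scheme (2.4) satisfies

$$
\liminf\kappa_2(\tilde P_l^{-1}A\tilde P_r^{-1})\ge\frac{\sup|F|}{\inf|F|}.
$$

The supremum and infimum are over $\overline\Omega\times(0,\infty)$, and the quotient may be infinite.

**Proof.** Fix $x_0\in\Omega$ and $z>0$. Put $k=\sqrt{t_0/z}$, so that $k\to\infty$ and $kh\to0$. Choose a nonzero $\chi\in C_c^\infty(\Omega)$ supported within distance $\delta$ of $x_0$. Let $y$ be the vector of nodal values of $\chi(x)\cos(kx^{(1)})$, where $x^{(1)}$ is the first coordinate.

By Taylor's formula, each entry of $Ly-k^2y$ is $O(k+h^2k^4)=o(k^2)$. The mean square of the entries of $y$ tends to $\int\chi^2/(2|\Omega|)>0$. After normalizing $y$, we therefore have

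$$
\|(k^{-2}L-I)y\|\to0 .
$$

For each $\varepsilon>0$, the component of $y$ on eigenvalues with $|\lambda/k^2-1|>\varepsilon$ thus tends to zero.

Let $v=y\otimes e_N$, where $e_N$ is the last coordinate vector. Since $Te_N=t_0e_N$, we have $g(Z)v=(g(t_0L^{-1})y)\otimes e_N$. The concentration of $y$ and Lemma 2 give

$$
\|g(Z)v-g(z)v\|\to0,\qquad\|\Pi_\Lambda v\|\to0,\qquad\|Kv-D_av\|\to0 .
$$

Also, $\|D_\varphi v-\varphi(x_0)v\|$ is at most the modulus of continuity of $\varphi$ at $\delta$.

The preconditioned matrix is $(B_lg_0(Z)+H\Pi_\Lambda)MB_r$. By (2.1) and (2.3), it is a fixed finite expression in uniformly bounded factors. Hence

$$
\limsup\|\tilde P_l^{-1}A\tilde P_r^{-1}v-F(x_0,z)v\|
$$

tends to zero with $\delta$. The extreme singular values therefore satisfy

$$
\limsup\sigma_{\min}\le|F(x_0,z)|\le\liminf\sigma_{\max}.
$$

By continuity this extends to $x_0\in\overline\Omega$. Since $F\not\equiv0$, the lemma follows. ∎

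The scheme of [1] has $F=(z+a(x))/(z+\beta)$. Letting $z\to0$ shows that (1.1) is an equality for every continuous positive $a$.

The next lemma is the scalar obstruction. As noted in the introduction, it is essentially a case of [11, Theorem 1], with an explicit constant.

**Lemma 8.** Let $\nu=2^m$. There are points $s_0,\dots,s_\nu\in[\check a,\hat a]$ with the following property. Suppose that $b_0,\dots,b_\nu$ are linearly dependent real continuous functions on $(0,\infty)$, and that

$$
0<c_-\le|(z+s_i)b_i(z)|\le c_+\qquad(z>0,\ 0\le i\le\nu).
$$

Then $c_+/c_-\ge V_m$.

**Proof.** Put $\delta=(V_m-1)/(V_m+1)$.

*Step 1: an alternating quotient.* We construct distinct points $s_0,\dots,s_\nu\in[\check a,\hat a]$, including both endpoints, and nonzero real weights $w_i^*$. They will be such that

$$
\theta(z)=\sum_i\frac{w_i^*}{z+s_i}\Big/\sum_i\frac{|w_i^*|}{z+s_i}
$$

takes the values $\pm\delta$ alternately at points $0=z_0<\dots<z_\nu=\infty$. We use induction on $m$, for all intervals at once.

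For $m=0$, take the points $\check a,\hat a$ with weights $\sqrt{\check a},-\sqrt{\hat a}$. Then $\theta(0)=-\theta(\infty)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

For $m\ge1$, define

$$
\sigma(s)=\frac{(s+\beta)^2}{4s},\qquad\zeta(z)=\frac{(z-\beta)^2}{4z}.
$$

The map $\sigma$ sends $[\check a,\hat a]$ onto $[\beta,\sigma(\hat a)]$. The point $\beta$ has one preimage. Every other point has two, of the form $s$ and $\beta^2/s$. The contrast $\kappa'$ of the new interval satisfies $\sqrt{\kappa'}=\Phi(\sqrt\kappa)$. The induction hypothesis on that interval therefore gives a quotient $\tilde\theta$ with $\nu/2+1$ terms and the same $\delta$.

Since $\zeta(z)+\sigma(s)=(z+s)(z+\beta^2/s)/(4z)$, we have

$$
\frac{z+\beta}{4z}\cdot\frac1{\zeta(z)+\sigma(s)}=\frac{s}{s+\beta}\cdot\frac1{z+s}+\frac{\beta}{s+\beta}\cdot\frac1{z+\beta^2/s}.
$$

Both coefficients on the right are positive. Multiply the numerator and denominator of $\theta=\tilde\theta\circ\zeta$ by $(z+\beta)/(4z)$. This puts $\theta$ in the required form, with $\nu+1$ points that include $\check a$ and $\hat a$.

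The function $\zeta$ decreases from $\infty$ to $0$ on $[0,\beta]$, and then increases to $\infty$. The $\nu/2+1$ alternation points of $\tilde\theta$ thus give $\nu+1$ alternation points of $\theta$, including $0$ and $\infty$.

*Step 2: counting zeros.* Each $b_i$ has constant sign. After sign changes and a common rescaling,

$$
|1-(z+s_i)b_i(z)|\le\varepsilon:=\frac{c_+-c_-}{c_++c_-}.
$$

Choose $w\ne0$ with $\sum_iw_ib_i=0$. Scale it so that $|w_i|\le|w_i^*|$ for all $i$ and $w_k=w_k^*$ for some $k$. Then

$$
\Big|\sum_i\frac{w_i}{z+s_i}\Big|=\Big|\sum_iw_i\Big(\frac1{z+s_i}-b_i(z)\Big)\Big|\le\varepsilon\sum_i\frac{|w_i^*|}{z+s_i}.
$$

Suppose that $\varepsilon<\delta$, and move $z_0$ and $z_\nu$ slightly into $(0,\infty)$. By Step 1, the function

$$
\sum_{i\ne k}\frac{w_i^*-w_i}{z+s_i}
$$

takes nonzero values of alternating sign at $\nu+1$ positive points. It is therefore nonzero and has at least $\nu$ positive zeros. But its numerator has degree at most $\nu-1$, a contradiction. Hence $\varepsilon\ge\delta$, which means $c_+/c_-\ge V_m$. ∎

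**Theorem 9.** Let $a$ be continuous and positive on $\overline\Omega$, with contrast $\kappa>1$. Along every resolving sequence of grids, every scheme (2.4) with $m$ extra solves satisfies

$$
\liminf\kappa_2(\tilde P_l^{-1}A\tilde P_r^{-1})\ge V_m=\Phi^m(\sqrt\kappa).
$$

**Proof.** Number the solves in the two chains as $g_1,\dots,g_m$. When (2.3) is expanded, each solve occurs at most once in any product. Thus $F(x,z)=(z+a(x))b(x,z)$, where every $b(x,\cdot)$ lies in the span of the $2^m$ functions

$$
\frac{g_0(z)}{z+\beta}\prod_{j\in\mathcal S}g_j(z),\qquad\mathcal S\subset\{1,\dots,m\}.
$$

If $\inf|F|=0$, Lemma 7 already proves the claim. Otherwise, take the points $s_i$ of Lemma 8. By the intermediate value theorem, there are $x_i\in\overline\Omega$ with $a(x_i)=s_i$. The $2^m+1$ functions $b(x_i,\cdot)$ are linearly dependent. Lemma 8 gives $\sup|F|/\inf|F|\ge V_m$, and Lemma 7 completes the proof. ∎

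Theorems 5 and 9, together with Proposition 1, prove (1.2).

**Corollary 10.** Fix $c>1$, and let $m_*$ be the least $m\ge0$ with $V_m\le c$. For every $a$ as in Theorem 9, the least number of extra solves with which a scheme (2.4) achieves $\sup_{N,J}\kappa_2\le c$ is $m_*$ or $m_*+1$. As $\kappa\to\infty$ with $c$ fixed,

$$
m_*=\log_2\ln\kappa+O(1).
$$

**Proof.** Theorem 9 excludes $m<m_*$. Since $U_{m_*+1}<V_{m_*}\le c$, Theorem 5 shows that $m_*+1$ solves suffice. By Proposition 1, $V_m\le c$ holds if $2^{m+1}\ge\ln\kappa/\ln c$, and fails if $2^{m+1}<\ln\kappa/\ln(4c)$. ∎

**Remark 1.** Composition is essential. Suppose that $B_r=I$ and that $B_lg_0(Z)=\sum_{j=1}^\ell D_{\varphi_j}g_j(Z)D_{\phi_j}$, which is the analogue here of [9, 10]. Then the functions $b(x,\cdot)$ span at most $\ell$ dimensions. The same proof gives the lower bound $V_{\lceil\log_2\ell\rceil}\ge\frac14\kappa^{1/(4\ell)}$. Such sums need $\ell\ge\ln\kappa/(4\ln(4c))$ terms to reach condition number $c$.

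**Remark 2.** Theorem 9 remains true if products with $K$ are allowed free of charge inside the chains, because $K$ acts like $D_a$ on the test vectors. It also remains true for a growing cutoff with $\Lambda\tau^\alpha\to0$, because $\|\Pi_\Lambda v\|$ still tends to zero.

Theorem 9 concerns schemes that are tailored to one coefficient and built from grid-independent functions. The order $\log\log\kappa$ is also necessary for arbitrary grid-dependent ingredients, if one design must serve all coefficients with values in a given interval $[\check a,\hat a]$. In the next theorem $P_l$ and $P_r$ are not prescribed, so all solves are counted. We write $Q$ for the sine transform matrix that diagonalizes $L$.

**Theorem 11.** Fix a grid and a cutoff $\Lambda$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $L$ in $[\Lambda,\infty)$. Assume that

$$
t_0/\lambda_+\le\check a<\hat a\le t_0/\lambda_- .
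$$

Let $\tilde P_l^{-1}=B_l+H\Pi_\Lambda$ and $\tilde P_r^{-1}=B_r$, where $H$ is arbitrary and may depend on $a$. Let $B_l,B_r$ have the form (2.3), with total length $n$, but with the following ingredients:

- Each solve is any matrix $(Q\otimes I)\operatorname{blkdiag}(G_i)_{i=1}^J(Q\otimes I)$ with lower triangular blocks $G_i$.
- Each scaling is $D_{\varphi(a)}$, for any function $\varphi:[\check a,\hat a]\to\mathbb C$.

If these blocks and functions are the same for all $a$, then some constant coefficient $a\in[\check a,\hat a]$ gives

$$
\kappa_2(\tilde P_l^{-1}A\tilde P_r^{-1})\ge\tfrac16\big((\hat a/\check a)^{2^{-n-1}}-1\big).
$$

**Proof.** Put $\nu=2^n$, $\xi=(\hat a/\check a)^{1/(2\nu)}$ and $s_i=\check a\xi^{2i}$ for $0\le i\le\nu$. Raising one sine index by one multiplies an eigenvalue of $L$ by a factor in $(1,4]$. Consecutive distinct eigenvalues therefore have ratio at most $4$. So we can choose columns $y_j$ of $Q$, with eigenvalues $\lambda_j\ge\Lambda$, such that $z_j=t_0/\lambda_j\in[s_j/2,2s_j]$.

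For $a\equiv s_i$, the vector $y_j\otimes e_N$ is an eigenvector of the preconditioned matrix. Write its eigenvalue as $(s_i+z_j)b_{ij}$. Expanding (2.3) shows that the $(\nu+1)\times(\nu+1)$ matrix $(b_{ij})$ has rank at most $\nu$.

Suppose that all $\nu+1$ condition numbers are at most $c<\infty$. For each $i$, the eigenvalues are then nonzero and their moduli differ by a factor of at most $c$. After scaling rows and columns, $|b_{ij}|$ lies between $1$ and $c$ times $\sqrt{s_iz_j}/(s_i+z_j)$. Hence

$$
|b_{ii}|\ge\sqrt2/3,\qquad|b_{ij}|\le\sqrt2\,c\,\xi^{-|i-j|}.
$$

A singular matrix is not strictly diagonally dominant. Therefore $\frac13\le2c/(\xi-1)$, which is the claim. ∎

## 4 The Implementation

We now estimate the cost of the scheme (2.8). If $\lambda_1,\dots,\lambda_J$ are the eigenvalues of $L$, then

$$
g(Z)=(Q\otimes I_N)\operatorname{blkdiag}\big(g(T/\lambda_i)\big)_{i=1}^J(Q\otimes I_N).
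$$

Every block is lower triangular Toeplitz. Once the first columns of the blocks are stored, a solve consists of two spatial sine transforms and $J$ independent Toeplitz products. This is the PinT pattern of [1, Section 3], and it takes $O(NJ\log(NJ))$ flops. The product $q(Z)\Psi^2P_l^{-1}$ has the same form and is applied as one solve.

Each step of (2.5) uses a bounded number of triangular Toeplitz products and inversions per block. Each of these takes $O(N\log N)$ flops [18]. All first columns are thus computed in $O((m+1)NJ\log N)$ flops.

Let $p$ be the number of eigenvalues of $L$ below $\Lambda$. If the sides of $\Omega$ have lengths $\ell_i$, the eigenvalue with sine indices $(j_1,\dots,j_d)$ is at least $4\sum_ij_i^2/\ell_i^2$. Hence $p=O(\Lambda^{d/2})$, independently of the grid. The $p\times p$ matrix $K_c$ is formed in $O(p^2J)$ flops.

When ordered by time level, $M_c$ is block lower triangular Toeplitz with $p\times p$ blocks. The block version of the same inversion takes $O(p^3N\log N)$ flops, and each later application takes $O(p^2N\log N)$. If the iteration vectors are stored in the sine basis, the coarse correction needs no additional sine transform.

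With the parameters of Corollary 6, reducing the preconditioned residual by a factor $\varepsilon\le\frac12$ therefore costs

$$
O\Big(\big[(1+\log\log\kappa)\,NJ\log(NJ)+p^2N\log N\big]\log\tfrac1\varepsilon+p^2J+p^3N\log N\Big)
$$

flops. The implied constant depends only on $d$. For a fixed continuous coefficient, the terms containing $p$ are of lower order as $N,J\to\infty$. For comparison, the estimate of [1] for conjugate gradients on the normal equations gives $O(\kappa NJ\log(NJ)\log\frac1\varepsilon)$.

## 5 Concluding Remarks and Future Works

For every continuous positive coefficient, the bound $\kappa$ of Lin, Ng and Zhi is exact for their preconditioner. Within the class (2.4), the best value without an extra solve is $\sqrt\kappa$. While the bound is large, each further solve roughly takes another square root of it. The least number of solves for a prescribed condition number is determined to within one.

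The results have the following limits.

- The number $p$ of coarse modes depends on the contrast and the modulus of continuity of $a$, and it may be large. We have run no numerical experiments and claim no speed-up at a given finite grid size.
- Theorem 5 does not cover coefficients with jumps or zeros.
- The lower bounds count solves in the stated classes. They are not lower bounds on the flops of arbitrary algorithms, such as multilevel methods.
- For $m\ge1$, the exact value of $c_m(a)$ in $[V_m,U_m]$ remains open, as does its possible dependence on $\alpha$.
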